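# When AOC-posets can replace concept lattices in Relational Concept Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational Concept Analysis (RCA) classifies the objects of a multi-relational dataset by iterating Formal Concept Analysis, with scaling operators that turn relations into attributes. To keep the result small, concept lattices are often replaced by AOC-posets. The iteration may then diverge, and the known remedies either alter the data or leave attributes that refer to absent concepts. In this paper, we determine when the replacement is sound. For a set of scaling operators, we prove that two properties are equivalent: every dataset admits a self-contained family of AOC-posets, and AOC-posets always yield the same object-concepts as lattices. They hold exactly when the operators all have the type of ∃ or all have the type of ∀, in a sense that we make precise. This dichotomy covers every set of counting operators, and every set of arbitrary operators that contains a standard one. Contexts are assumed to have a full and an empty attribute. On the positive side, a terminating process returns a canonical family without dangling attributes, and the fixpoint semantics of RCA carries over. On the negative side, it is NP-hard to decide whether a self-contained family exists. We also characterize the dependency graphs on which existential and universal scaling can be mixed.

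**Keywords:** Formal Concept Analysis, Relational Concept Analysis, AOC-posets, scaling operators, fixpoint semantics, dichotomy

## 1. Introduction

Formal Concept Analysis (FCA) (Ganter and Wille, 1999) organizes a table of objects and attributes into a lattice of concepts that a domain expert can read. Relational Concept Analysis (RCA) (Rouane-Hacène et al., 2013) does the same for several tables linked by relations. Each relation comes with a scaling operator, such as ∃ or ∀, which converts the concepts of its target into attributes of its source. The lattices are recomputed until they no longer change. The outcome is self-contained: the relational attributes are exactly those built on the final concepts.

These lattices grow quickly. The AOC-poset (Godin and Mili, 1993) retains only the concepts that introduce an object or an attribute. For a single table nothing is lost, since the lattice can be rebuilt from it. This led to RCA-AOC (Dolques et al., 2013), which uses AOC-posets at every step and has been applied to water data and to class models (Dolques et al., 2016; Miralles et al., 2015).

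Dolques et al. (2026) showed that RCA-AOC may diverge, and gave two remedies. The first adds identifiers, which separate objects that the data may not separate. The second, RCA-AOC-conv, keeps all attributes ever created, including *dangling* ones whose concept has disappeared. They ask how the choice and combination of operators affect divergence, how dangling attributes can be avoided, and whether the fixpoint semantics of Euzenat (2025) extends to AOC-posets.

Two basic questions lie behind these. Is divergence a defect of the iteration, or can the self-contained family that it looks for fail to exist? And do AOC-posets classify the objects as the lattices would have done? In this paper, we show that the two questions have the same answer. We obtain the following results, for contexts that include a full and an empty attribute.

- **A dichotomy for operators** (Theorem 8). A self-contained family always exists if and only if no object-concept is ever lost, and this happens for exactly two kinds of operator sets. For all other sets, existence is NP-hard. Among counting operators, the admissible ones are built from *some*, *all* and *no*, and *some* cannot be combined with *all*.
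- **A semantics and a converging process** (Theorems 3 and 4). In the admissible cases, self-contained families of AOC-posets give the same classifications of objects as Euzenat's acceptable families of lattices. A canonical one can be computed without building a lattice.
- **A dichotomy for schemas** (Theorem 10). When existential and universal scaling are mixed, each of the two guarantees has an exact criterion on the dependency graph.

Section 2 recalls RCA and its variants. Section 3 defines the two properties and gives an example on which every process must fail. Section 4 proves the positive results, and Sect. 5 shows that their conditions are necessary. Section 6 discusses related work, and Sect. 7 concludes.

## 2. Relational Concept Analysis on lattices and on AOC-posets

### 2.1. FCA basics

We identify attributes and concepts with their extents. A context is thus a pair $\mathcal K=(G,M)$, where $G$ is a nonempty finite set of objects and $M\subseteq 2^G$.

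**Definition 1 (Derived families).** Let $X\subseteq 2^G$. Write $o\le_X o'$ if every member of $X$ containing $o$ contains $o'$, and let ${\uparrow}o=\{o' : o\le_X o'\}$. Then:

- $\mathrm{Obj}(X)=\{{\uparrow}o : o\in G\}$ is the set of *object-concepts*;
- $\mathrm{Aoc}(X)=X\cup\mathrm{Obj}(X)$ is the *AOC-poset*;
- $\mathrm{Lat}(X)$, the set of all intersections of members of $X$ (including $G$), is the *concept lattice*;
- $\mathrm{Up}(X)$ is the set of all up-sets of $\le_X$, that is, all unions of object-concepts (including $\emptyset$).

Since ${\uparrow}o$ is the intersection of the members of $X$ containing $o$, we have
$$X\subseteq \mathrm{Aoc}(X)\subseteq \mathrm{Lat}(X)\subseteq \mathrm{Up}(X).\tag{1}$$
Any subfamily of $\mathrm{Up}(X)$ that contains $X$ or contains $\mathrm{Obj}(X)$ has the same object-concepts as $X$. The maps $\mathrm{Lat}$ and $\mathrm{Up}$ are closure operators. The map $\mathrm{Aoc}$ is idempotent but not monotone.

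**Definition 2 (Bounded family, AOC family).** A family $X\subseteq 2^G$ is *bounded* if $\emptyset,G\in X$. It is an *AOC family* if $\mathrm{Aoc}(X)=X$.

A family that contains $G$ and is closed under intersection is an AOC family.

### 2.2. Scaling operators

**Definition 3 (Scaling operator).** A *scaling operator* $q$ assigns a truth value $q(G,R,E)$ to each finite set $G$ and subsets $R,E\subseteq G$, invariantly under renaming of the objects. A relation $r\subseteq G'\times G$ scaled by $q$ defines the map
$$f_r:2^G\to 2^{G'},\qquad f_r(E)=\{o\in G' : q(G,r(o),E)\}.$$

Thus $f_r(E)$ is the extent of the relational attribute $q\,r(E)$. The *standard* operators are $\exists$ (true if $R\cap E\neq\emptyset$), $\forall$ (true if $R\subseteq E$) and $\exists\forall$ (true if $\emptyset\ne R\subseteq E$).

**Definition 4 (Counting operator).** An operator is a *counting operator* if $q(G,R,E)=q_{|R|}(|R\cap E|)$ for some functions $q_n:\{0,\dots,n\}\to\{0,1\}$, called its *rows*. For $n\geq1$, the row $q_n$ is called *some*, *all* or *no* if $q_n(k)=1$ exactly when $k\ge1$, $k=n$ or $k=0$, respectively.

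For $n=1$, *some* and *all* coincide. Counting operators include the standard ones, the cardinality restrictions, and "at least $p\%$ of the successors". The *contains* operator ($E\subseteq R$) and its strict version ($\emptyset\neq E\subseteq R$) are not counting operators.

### 2.3. The three processes

A *Relational Context Family* (RCF) consists of finitely many contexts $\mathcal K_i=(G_i,M_i)$ and finitely many scaled relations. A relation $r\subseteq G_i\times G_j$ goes from its *source* $\mathcal K_i$ to its *target* $\mathcal K_j$. The RCF is *over* $\Omega$ if its operators belong to the set $\Omega$.

An RCF is *bounded* if every $M_i$ is bounded. A context is made bounded by adding one attribute owned by all objects and one owned by none, which changes none of its object-concepts.

We work with tuples $X=(X_i)$, where $X_i\subseteq 2^{G_i}$. Inclusions, unions and the maps of Definition 1 apply componentwise. The attributes of the contexts extended on $X$ are
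$$A(X)_i=M_i\cup\{f_r(E) : r\text{ goes from }\mathcal K_i\text{ to some }\mathcal K_j,\ E\in X_j\}.$$
The map $A$ is monotone. The three processes are as follows.

| Process | Step $0$ | Step $p+1$ |
|---|---|---|
| RCA | $L^0=\mathrm{Lat}(M)$ | $L^{p+1}=\mathrm{Lat}(A(L^p))$ |
| RCA-AOC | $X^0=\mathrm{Aoc}(M)$ | $X^{p+1}=\mathrm{Aoc}(A(X^p))$ |
| RCA-AOC-conv | $B^0=M$ | $B^{p+1}=B^p\cup A(\mathrm{Aoc}(B^p))$ |

The sequences $L^p$ and $B^p$ increase to limits $L^*$ and $B^*$, and RCA-AOC-conv returns $\mathrm{Aoc}(B^*)$. The tuple $L^*$ is the least $L$ with $A(L)\subseteq L=\mathrm{Lat}(L)$. By induction $B^p\subseteq L^*$, so
$$A(\mathrm{Aoc}(B^*))\subseteq \mathrm{Aoc}(B^*)\subseteq L^*.\tag{2}$$

## 3. Existence issues in RCA-AOC

### 3.1. Solutions and faithfulness

We first describe the desired result independently of any process.

**Definition 5 (Solution).** A tuple $X$ is a *solution* of an RCF if $X=\mathrm{Aoc}(A(X))$. A tuple $L$ is a *lattice solution* if $L=\mathrm{Lat}(A(L))$.

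A solution is a family of true AOC-posets in which every concept has been scaled and no attribute dangles. If RCA-AOC stabilizes, from any starting point and under any order of updates that keeps visiting every context, then its limit is a solution. Lattice solutions are the acceptable solutions of Euzenat (2025), expressed in terms of extents.

**Definition 6 (Faithfulness).** An RCF is *faithful* if $\mathrm{Obj}(X^p)=\mathrm{Obj}(L^p)$ for every $p$.

On a faithful RCF, RCA-AOC distinguishes and orders the objects exactly as RCA does.

### 3.2. A dataset without solution

Let $G_1=\{c_1,c_2,d_1,d_2,x\}$, with attributes
$$\emptyset,\quad\{c_1\},\quad\{c_2\},\quad\{c_1,c_2,d_1,x\},\quad\{c_1,c_2,d_2,x\},\quad G_1 .$$
Let $G_2=\{u,v,w\}$, with attributes $\emptyset$ and $G_2$. There are two relations:

- $r$, scaled by $\exists$, with $r(u)=\{c_1\}$, $r(v)=\{c_2\}$ and $r(w)=\{d_1,d_2\}$;
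- $s$, scaled by $\forall$, with $s(x)=\{u,v\}$ and $s(o)=\{w\}$ for the other objects $o\in G_1$.

Suppose that $X$ is a solution. An attribute built on $s$ has extent $\emptyset$, $G_1\setminus\{x\}$, $G_1$ or $\{x\}$, and the last one occurs exactly when $\{u,v\}\in X_2$. The set $\{u,v\}$ is not an intersection of other subsets of $G_2$. It therefore belongs to $X_2$ exactly when it is an attribute, that is, when some member of $X_1$ contains $c_1$ and $c_2$ but neither $d_1$ nor $d_2$.

No attribute of the first context has this form, nor does any ${\uparrow}c_i$ or ${\uparrow}d_i$. This leaves ${\uparrow}x$, which is $\{x\}$ if $\{x\}$ is an attribute and $\{c_1,c_2,x\}$ otherwise. Hence $\{x\}$ is an attribute if and only if it is not. This RCF has no solution, so no process can return one.

## 4. Approaches to ensuring a solution

### 4.1. Preliminaries

An AOC-poset omits concepts, and with them the attributes that they would have generated. We classify operators by what can be recovered of these attributes.

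**Definition 7 (Type).** Let $\Gamma,\Delta\in\{\mathrm{Lat},\mathrm{Up}\}$. A map $f:2^G\to2^{G'}$ has *type* $\Gamma\to\Delta$ if, for every bounded AOC family $H$ on $G$,
$$E\in\Gamma(H)\ \Longrightarrow\ f(E)\in\Delta\big(f(H)\cup\{\emptyset\}\big),$$
where $f(H)=\{f(S):S\in H\}$. An operator has a given type if all the maps $f_r$ that it defines have that type.

By (1), type $\mathrm{Up}\to\mathrm{Lat}$ implies every type, and every type implies $\mathrm{Lat}\to\mathrm{Up}$.

**Definition 8 (Well-typed RCF).** An RCF is *well-typed* if each context $\mathcal K_i$ can be given a closure $\Gamma_i\in\{\mathrm{Lat},\mathrm{Up}\}$ such that $f_r$ has type $\Gamma_j\to\Gamma_i$ whenever $r$ goes from $\mathcal K_i$ to $\mathcal K_j$.

**Definition 9 (∃-like and ∀-like operators).** A counting operator is *∃-like* if each of its rows is constant, *some* or *no*. It is *∀-like* if each non-constant row is *all*, or if each non-constant row is *no*.

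**Lemma 1.** *The ∃-like operators have type $\mathrm{Up}\to\mathrm{Up}$. The ∀-like operators have type $\mathrm{Lat}\to\mathrm{Lat}$. The two contains operators have type $\mathrm{Up}\to\mathrm{Lat}$.*

*Proof.* Let $f=f_r$ and let $H$ be a bounded AOC family.

Suppose that the operator is ∃-like. Let $E\in\mathrm{Up}(H)$, $o\in f(E)$ and $o'\notin f(E)$. We need $S\in H$ with $o\in f(S)$ and $o'\notin f(S)$. Consider the rows that apply to $o$ and to $o'$. The first is not the constant 0 and the second is not the constant 1, so one of the following holds.

- The first is 1 or *some*, and the second is 0 or *no*. Take $S=G$.
- The first is 1 or *no*, and the second is 0 or *some*. Take $S=\emptyset$.
- Both are *some*. Take $S={\uparrow}z\subseteq E$ with $z\in r(o)\cap E$.
- Both are *no*. Take $S={\uparrow}z\subseteq E$ with $z\in r(o')\cap E$.

If each non-constant row is *all*, then $f$ commutes with intersections of nonempty families. Since $G\in H$, this gives type $\mathrm{Lat}\to\mathrm{Lat}$.

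If each non-constant row is *no*, or the operator is a contains operator, then $f(E)=\bigcap_{z\in E}f({\uparrow}z)$ for every nonempty up-set $E$. Since $\emptyset\in H$, this gives type $\mathrm{Up}\to\mathrm{Lat}$. ∎

### 4.2. Fixpoint semantics

Fix a bounded, well-typed RCF, and write $\Gamma(X)=(\Gamma_i(X_i))$. By (1), $\Gamma\circ\mathrm{Aoc}=\Gamma\circ\mathrm{Lat}=\Gamma$ and $\mathrm{Obj}\circ\Gamma=\mathrm{Obj}$. Define
$$T(Y)=\Gamma(A(Y)).$$
This map is monotone. By Tarski (1955), its fixpoints form a complete lattice, and its least fixpoint is contained in every $Y$ with $T(Y)\subseteq Y$. The next lemma shows that, seen through $\Gamma$, the non-monotone step of RCA-AOC is the map $T$.

**Lemma 2.** *If $X$ is a tuple of bounded AOC families, then $\Gamma(A(X))=T(\Gamma(X))$.*

*Proof.* The inclusion from left to right follows from $X\subseteq\Gamma(X)$. Conversely, the types of the relations and $\emptyset\in M_i$ give $A(\Gamma(X))\subseteq\Gamma(A(X))$. Apply the closure $\Gamma$ to both sides. ∎

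**Theorem 3.** *Consider a bounded, well-typed RCF.*

*(a) For every $p$, $\Gamma(X^p)=\Gamma(L^p)$. Hence the RCF is faithful, and $\mathrm{Lat}(X_i^p)=L_i^p$ whenever $\Gamma_i=\mathrm{Lat}$. The tuple $\Gamma(L^*)$ is the least fixpoint of $T$.*

*(b) The map $\Gamma$ sends the set of solutions onto the complete lattice of fixpoints of $T$, and does the same with the set of lattice solutions. Hence solutions and lattice solutions realize the same tuples of object-concepts.*

*Proof.* (a) We have $\Gamma(X^0)=\Gamma(L^0)=\Gamma(M)$, which is the image under $T$ of the tuple of empty families. By Lemma 2, $\Gamma(X^{p+1})=T(\Gamma(X^p))$ and $\Gamma(L^{p+1})=T(\Gamma(L^p))$. Both sequences are therefore the iteration of $T$ from the least tuple.

(b) If $X$ is a solution or a lattice solution, then $\Gamma(X)=\Gamma(A(X))=T(\Gamma(X))$.

Conversely, let $Y=T(Y)$. Then $Y$ is a tuple of bounded AOC families and $\Gamma(Y)=Y$. Set $Z^0=Y$ and $Z^{k+1}=\mathrm{Aoc}(A(Z^k))$. By Lemma 2 and induction, $\Gamma(Z^k)=\Gamma(A(Z^k))=Y$ for every $k$. Therefore
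$$Z^{k+1}=A(Z^k)\cup\mathrm{Obj}(Y).$$
The right-hand side is monotone in $Z^k$, and $Z^1\subseteq Y=Z^0$. So the sequence decreases, and its limit is a solution whose image is $Y$. Iterating the monotone map $\mathrm{Lat}\circ A$ from $Y$ gives, in the same way, a lattice solution whose image is $Y$. ∎

Theorem 3 does not say that RCA-AOC converges. Its object-concepts stabilize, but attributes built on earlier concepts may keep circulating. The next process removes them.

### 4.3. A converging approach without dangling attributes

The process has two phases.

1. Run RCA-AOC-conv, and let $O=\mathrm{Obj}(B^*)$.
2. Starting from $S^0=M\cup O$, compute $S^{p+1}=A(S^p)\cup O$ until it is stable. Return the limit $S^*$.

The sequence $S^p$ increases, and $S^*$ is the least tuple $S$ with $A(S)\cup O\subseteq S$. By (2), $S^*\subseteq\mathrm{Aoc}(B^*)$. The second phase is thus a graph search in the output of the first. It keeps the concepts that can be reached by scaling from an initial attribute or from a final object-concept.

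**Theorem 4.** *(a) For any RCF, adding the members of $O$ as attributes leaves $L^*$ unchanged and makes RCA-AOC converge to $S^*$.*

*(b) If the RCF is bounded and well-typed, no attribute needs to be added: $S^*$ is a solution of the original RCF, and $\mathrm{Obj}(S^*)=\mathrm{Obj}(B^*)=\mathrm{Obj}(L^*)$. Moreover, every solution $X$ satisfies ${\le_X}\subseteq{\le_{S^*}}$, and contains $S^*$ if these preorders are equal.*

*Proof.* (a) By (2), $O\subseteq L^*$, so $L^*$ is unchanged. Since $O\subseteq S^p\subseteq\mathrm{Aoc}(B^*)$, we have $\mathrm{Obj}(S^p)=O$ and $\mathrm{Aoc}(S^p)=S^p$. Hence $(S^p)$ is the run of RCA-AOC on the enlarged RCF.

(b) Let $Z$ be any tuple of bounded AOC families with $A(Z)\subseteq Z\subseteq L^*$. By Lemma 2, $T(\Gamma(Z))\subseteq\Gamma(Z)$, so $\Gamma(Z)$ contains the least fixpoint $\Gamma(L^*)$. As $Z\subseteq L^*$, the two are equal. Applying Lemma 2 again gives $\Gamma(A(Z))=\Gamma(L^*)$. Therefore
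$$\mathrm{Obj}(A(Z))=\mathrm{Obj}(Z)=\mathrm{Obj}(L^*).$$
Taking $Z=\mathrm{Aoc}(B^*)$ gives $O=\mathrm{Obj}(L^*)$. Taking $Z=S^*$ then gives $\mathrm{Aoc}(A(S^*))=A(S^*)\cup O=S^*$.

If $X$ is a solution, then $\Gamma(X)$ is a fixpoint of $T$, so it contains $\Gamma(L^*)=\Gamma(S^*)$. This gives the inclusion of preorders. In case of equality, $A(X)\cup O\subseteq X$, hence $S^*\subseteq X$. ∎

So $S^*$ is canonical: it makes only the distinctions that all solutions make, and it is the smallest solution that does so.

**Remark (the role of the bounds).** The operator $\exists$ commutes with all unions and $\forall$ with all intersections, including the empty ones. If only $\exists$ is used, or only $\forall$, Lemma 2 therefore holds without boundedness, and so do Theorems 3 and 4.

For $\exists\forall$ the full attribute matters. In the example of Dolques et al. (2026, Sect. 4.2.2), the first two contexts copy the third. The two objects of the third receive an attribute exactly when these copies have a top concept, and its own top concept is present exactly when they receive none. That RCF has no solution. Its bounded version has one by Theorem 4.

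## 5. Exact conditions for the existence of a solution

### 5.1. From a lost concept to an RCF without solution

The example of Sect. 3.2 follows a general pattern. A concept outside the AOC-poset is needed to separate two objects. We make it an object-concept, and let the separation destroy it.

**Definition 10 (Witness chain).** A *witness chain* over $\Omega$ consists of bounded AOC families $H_0,\dots,H_m$ on sets $G_0,\dots,G_m$, with $m\ge2$, and of relations $r_i\subseteq G_i\times G_{i-1}$ scaled by operators of $\Omega$. Their maps $f_i=f_{r_i}$ must satisfy the following conditions.

1. $f_i(H_{i-1})\subseteq H_i$ for $1\le i\le m$.
2. $G_m=\{x,y\}$ and $H_m=\{\emptyset,\{y\},\{x,y\}\}$.
3. $f_m\circ\dots\circ f_1(E)=\{x\}$ for some $E\in\mathrm{Lat}(H_0)$.
4. The operator of $r_1$ is a counting operator.

A *kernel* of a directed graph is a set $N$ such that a vertex belongs to $N$ exactly when none of its out-neighbours does. Deciding whether a directed graph has a kernel is NP-complete (Chvátal, 1973).

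**Lemma 5.** *Suppose that there is a witness chain over $\Omega$.*

*(a) Some bounded RCF over $\Omega$, whose relations form a path, is not faithful and satisfies $\mathrm{Obj}(B^*)\neq\mathrm{Obj}(L^*)$.*

*(b) From any directed graph $D$, one can build in polynomial time a bounded RCF over $\Omega$ whose solutions are in bijection with the kernels of $D$.*

*Proof.* (a) Take the contexts $(G_i,H_i)$ and the relations $r_i$. By condition 1, $X^p=B^p=H$ for every $p$, so the object-concept of $x$ remains $\{x,y\}$. By condition 3, it is $\{x\}$ in RCA from step $m$ on.

(b) Conditions 1 to 3 give $E\notin H_0$, so $E\neq\emptyset$. Define the *switch* as the context on $\hat G=G_0\cup\{x\}$ with attributes
$$\hat M=\{S\in H_0 : E\not\subseteq S\}\ \cup\ \{S\cup\{x\} : S\in H_0,\ E\subseteq S\}\ \cup\ \{G_0\}.$$
This family is bounded and does not contain $\{x\}$.

For each vertex of $D$, take a copy of the switch, of the contexts $(G_i,H_i)$ for $1\le i<m$, and of $r_1,\dots,r_{m-1}$. The target of $r_1$ is now the switch. For each arc $(a,b)$, add a relation from the switch of $a$ to the copy of $G_{m-1}$ of $b$. It is scaled like $r_m$, sends $x$ to $r_m(x)$, and sends every object of $G_0$ to $r_m(y)$.

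The attributes built on these last relations have extent $\emptyset$, $G_0$, $\hat G$ or $\{x\}$. In a solution, the attribute family of a switch is therefore either $\hat M$ or $\hat M\cup\{\{x\}\}$. We call the switch *open* in the first case and *closed* in the second.

In both cases, the traces of the attributes on $G_0$ are the members of $H_0$. So for $o\in G_0$, the trace of ${\uparrow}o$ also belongs to $H_0$. The concept ${\uparrow}x$ is $E\cup\{x\}$ if the switch is open, because $E\in\mathrm{Lat}(H_0)$, and is $\{x\}$ if it is closed. The traces of the AOC-poset thus form $H_0\cup\{E\}$ or $H_0$, respectively. By condition 4, the attributes built on $r_1$ depend only on these traces.

Now choose the set $N$ of vertices whose switch is open. The equations of Definition 5 determine the families on each copy of $G_1,\dots,G_{m-1}$, one after the other. For $b\notin N$, these families are $H_1,\dots,H_{m-1}$. For $b\in N$, the last one contains $f_{m-1}\circ\dots\circ f_1(E)$. Hence $\{x\}$ is generated at the switch of $a$ exactly when $a$ has an out-neighbour in $N$. The equations of the switches therefore hold exactly when $N$ is a kernel. ∎

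It remains to find witness chains. For counting operators, the difficulty is that only the given operators may be used. The proof of the next lemma is in Appendix A.

**Lemma 6.** *If $\Omega$ contains a counting operator that is not ∃-like and a counting operator, possibly the same, that is not ∀-like, then there is a witness chain over $\Omega$.*

When a standard operator is available, the other operator can be arbitrary.

**Lemma 7.** *Let $q$ be any scaling operator.*

*(a) If $q$ does not have type $\mathrm{Up}\to\mathrm{Up}$, there is a witness chain with $m=2$, in which $r_1$ is scaled by $\exists$ and $r_2$ by $q$.*

*(b) If $q$ does not have type $\mathrm{Lat}\to\mathrm{Lat}$, there are witness chains over $\{\forall,q\}$ and over $\{\exists\forall,q\}$.*

*Proof.* In each case, let $f:2^G\to2^{G'}$, $H$ and $E$ violate Definition 7.

(a) The set $f(E)$ is not an up-set of $\le_{f(H)}$. Choose $x\in f(E)$ and $y\notin f(E)$ with $x\le_{f(H)}y$. Let $(G_1,H_1)=(G,H)$, and let $r_2$ be the relation defining $f$, restricted to $\{x,y\}$.

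Let $G_0$ consist of a copy of $E$ and two new objects $d_1,d_2$. Let $H_0$ consist of $\emptyset$, the singletons of $E$, $E\cup\{d_1\}$, $E\cup\{d_2\}$ and $G_0$. This is a bounded AOC family, and $E\in\mathrm{Lat}(H_0)$. Set
$$r_1(o)=\{z\in E : z\le_H o\}\cup\{d_1,d_2\}.$$
Then $f_1$ sends $\emptyset$ to $\emptyset$, each $\{z\}$ to ${\uparrow}z\in H$, and the other members of $H_0$ to $G$. It sends $E$ to $\bigcup_{z\in E}{\uparrow}z=E$, which $f_2$ sends to $\{x\}$.

(b) Let $H_0$ and $H_1$ be copies of $H$, linked by the identity relation under the universal operator. Let $f_2=f$ and $H_2=\mathrm{Lat}(f(H)\cup\{\emptyset\})$. The set $F=f(E)$ is not in $H_2$. So $F\ne\emptyset$, and the least member of $H_2$ containing $F$ has an element $w\notin F$.

Set $r_3(x)=F$ and $r_3(y)=\{w\}$, under the universal operator. Every member of $H_2$ containing $F$ contains $w$, so $f_3(H_2)\subseteq H_3$, while $f_3(F)=\{x\}$. ∎

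### 5.2. Conditions on the scaling operators

We can now state the main result.

**Theorem 8 (Dichotomy).** *Let $\Omega$ be a set of scaling operators that contains a standard operator or consists of counting operators. The following are equivalent.*

1. *Every bounded RCF over $\Omega$ has a solution.*
2. *Every bounded RCF over $\Omega$ is faithful.*
3. *On every bounded RCF over $\Omega$, RCA-AOC-conv ends with the same object-concepts as RCA.*
4. *All operators of $\Omega$ have type $\mathrm{Up}\to\mathrm{Up}$, or all have type $\mathrm{Lat}\to\mathrm{Lat}$.*

*If these conditions hold, the process of Sect. 4.3 returns a solution on every bounded RCF over $\Omega$. Otherwise, deciding whether a bounded RCF over $\Omega$ has a solution is NP-hard.*

*Proof.* Under condition 4, every RCF over $\Omega$ is well-typed, with the same closure on all contexts. Theorems 3 and 4 then give conditions 1 to 3 and the claim on the process.

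Suppose that condition 4 fails. Then some operator of $\Omega$ lacks the first type and some operator lacks the second. If $\Omega$ contains a standard operator, Lemma 7 gives a witness chain. If $\Omega$ consists of counting operators, Lemmas 1 and 6 give one. By Lemma 5(a), conditions 2 and 3 fail. Lemma 5(b) gives NP-hardness. It also refutes condition 1, since a single vertex with a loop has no kernel. ∎

For counting operators, the criterion can be read from the rows.

**Corollary 9.** *A counting operator has type $\mathrm{Up}\to\mathrm{Up}$ if and only if it is ∃-like, and type $\mathrm{Lat}\to\mathrm{Lat}$ if and only if it is ∀-like.*

*Proof.* Lemma 1 gives one direction. Suppose that $q$ is not ∃-like. Since $\exists$ is not ∀-like, Lemmas 6 and 5 give an unfaithful bounded RCF over $\{q,\exists\}$. By Theorem 3, $q$ cannot share the type $\mathrm{Up}\to\mathrm{Up}$ of $\exists$. The second claim follows in the same way with $\forall$ in place of $\exists$. ∎

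The usual operators are classified below. The last line is proved in Appendix B.

| Operator | $\mathrm{Up}\to\mathrm{Up}$ | $\mathrm{Lat}\to\mathrm{Lat}$ |
|---|---|---|
| $\exists$ | yes | no |
| $\forall$, $\exists\forall$ | no | yes |
| no successor in the concept; contains; strict contains | yes | yes |
| at least $k$ successors ($k\ge2$); at most $k$ successors ($k\ge1$) | no | no |
| at least $p\%$ of the successors ($0<p<100$) | no | no |
| at least $p\%$ of the concept ($0<p<100$) | no | no |

On the negative side of the dichotomy, a solution can only be guaranteed by changing the data. Theorem 4(a) does this with at most one new attribute per object, and preserves the RCA lattices. For each such $\Omega$, this number is optimal up to a constant factor. Indeed, in a disjoint union of copies of an RCF without solution, every copy needs a new attribute.

### 5.3. Conditions on the dependency graph

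Theorem 8 rules out mixing $\exists$ and $\forall$ freely. In an application, however, the schema is fixed. A *schema* is a finite directed multigraph, possibly with loops, whose edges are labelled by standard operators. An RCF *on* the schema has one context per vertex and one relation per edge, scaled by its label. Edges labelled $\exists$ are *existential*, and the others are *universal*.

**Theorem 10.** *Let $\Sigma$ be a schema.*

*(a) Every bounded RCF on $\Sigma$ is faithful if and only if no vertex is both the target of a universal edge and the source of an existential edge.*

*(b) Every bounded RCF on $\Sigma$ has a solution if and only if no strongly connected component contains both a universal and an existential edge.*

*Proof. Sufficiency.* For (a), assign $\mathrm{Lat}$ to the targets of universal edges and $\mathrm{Up}$ to the other vertices. A universal edge has types $\mathrm{Lat}\to\mathrm{Lat}$ and $\mathrm{Lat}\to\mathrm{Up}$, and its target carries $\mathrm{Lat}$. An existential edge has types $\mathrm{Up}\to\mathrm{Up}$ and $\mathrm{Lat}\to\mathrm{Up}$, and its source carries $\mathrm{Up}$. So the RCF is well-typed and Theorem 3 applies.

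For (b), solve the components one at a time, each after those it points to. Treat the attributes built on solved components as initial attributes. Each component is then a bounded, well-typed RCF, and Theorem 4 applies.

*Necessity.* We first show how to transfer an example to $\Sigma$. Let $\mathcal F$ be a bounded RCF whose schema maps to $\Sigma$ by a graph homomorphism that preserves labels and is injective on edges. Define a bounded RCF $\mathcal F'$ on $\Sigma$ as follows.

- At each vertex, take the disjoint union of the contexts mapped to it, called its *parts*. Keep their attributes and add the full attribute. If there is no part, take any bounded context.
- On each edge, take the relation mapped to it, or the empty relation if there is none.

On tuples that contain the initial attributes, taking traces on the parts commutes with $A$, $\mathrm{Aoc}$ and $\mathrm{Lat}$. Indeed, the trace of a relational attribute on its source part depends only on the trace of the concept on its target part. On any other part the objects have no successor, so the trace is empty or full, and is already an attribute of that part. The object-concept of an object stays inside its own part, because each part is an attribute. Finally, traces commute with intersections.

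Hence runs and solutions of $\mathcal F'$ restrict to runs and solutions of $\mathcal F$. If $\mathcal F$ is unfaithful or has no solution, the same is true of $\mathcal F'$.

For (a), let $a\to b$ be universal and $b\to c$ existential. By Corollary 9 and Lemma 7(a), there is a witness chain of length two with these operators. Transfer the RCF of Lemma 5(a), mapping $r_1$ to $b\to c$ and $r_2$ to $a\to b$.

For (b), a closed walk through edges of both kinds contains such a pair $a\to b\to c$. Take a shortest path from $c$ to $a$. It uses no edge leaving $a$ and no edge entering $c$, so together with the pair it forms a closed walk without repeated edges. Extend the witness chain by one identity relation on $\{x,y\}$ for each edge of this path, in reverse order and with the same labels. The result is still a witness chain, since every standard operator turns the identity relation into the identity map. Lemma 5(b), applied to a vertex with a loop, gives an RCF without solution. Transfer it along the closed walk. ∎

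## 6. Related work

*RCA-AOC.* The closest work is that of Dolques et al. (2026). It provides the diverging examples, sufficient conditions based on acyclicity and on identified objects, and the process RCA-AOC-conv that forms our first phase. It studies the iteration, and does not characterize when a solution exists or when object-concepts are lost. Lemma 5(a) shows that convergence and faithfulness are different matters, since information can be lost on an acyclic schema. The idea of adding attributes so that concepts remain introducers, used in Theorem 4(a), is proposed there as future work and credited to Aranda-Corral et al. (2024).

*RCA semantics and operators.* Euzenat (2025) defines the acceptable families of lattices and proves that RCA returns the least one. Definition 5 adapts this notion. His fixpoint arguments rest on monotonicity, which the AOC construction lacks, and Theorem 8 shows when existence nevertheless survives. Braud et al. (2018) compare the lattices produced by different scaling operators.

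*Logic and fixpoints.* For $\exists$ and $\forall$, Lemma 1 reflects familiar facts of Description Logics: existential restrictions are governed by simulations (Baader, 2003), and value restrictions distribute over conjunction (Nebel, 1990). Lemma 2 is a completeness equation in the sense of abstract interpretation, and Theorem 3(a) is the associated fixpoint transfer (Cousot and Cousot, 1979). The description of quantifiers by rows is the tree of numbers of van Benthem (1986). The link between kernels and self-referential paradoxes appears in Cook (2004). The form of Theorem 8 is inspired by the dichotomy of Schaefer (1978).

## 7. Conclusion

We have determined when AOC-posets can stand in for concept lattices in RCA. For a set of scaling operators, always having a self-contained result is equivalent to never losing an object-concept, and both hold exactly when the operators share the type of $\exists$ or the type of $\forall$. In that case, divergence and dangling attributes come from the process alone, and a canonical solution can be computed. In the other case, some datasets have no solution, and recognizing whether one exists is NP-hard. For the standard operators, both guarantees can be checked on the schema before any data are read.

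Some questions remain. Theorem 8 does not cover all sets that contain a non-counting operator and no standard one. Without the two bounding attributes, we have treated only the standard operators. Finally, we have not determined the exact complexity of the existence problem, which may depend on the operators.

## Appendix A. Proof of Lemma 6

**Notation.** Every context except the last is described by *points*. A point stands for $N$ objects with the same attributes and the same successors, where $N$ is at least the index $n$ of every row used. All extents are then unions of points, and we write them as words. Successors are written as multisets of points. For example, $2\alpha+\beta$ stands for two objects of $\alpha$ and one of $\beta$.

The first context has points $t,z,c_1,c_2,d_1,d_2$, with
$$H_0=\{\emptyset,\ t,\ tc_1,\ tc_2,\ tc_1c_2d_1,\ tc_1c_2d_2,\ G_0\},\qquad E=tc_1c_2 .$$
This is a bounded AOC family, and $E\in\mathrm{Lat}(H_0)$. Apart from $\emptyset$ and $G_0$, all these sets contain $t$ and omit $z$. So $t$ and $z$ serve as the constants true and false.

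The next-to-last context has points $t,z,u,v,w$, with
$$P=\{\emptyset,\ tv\}\cup\{S : t\in S\text{ and }(v\in S\Leftrightarrow w\in S)\}.$$
This family is bounded and closed under intersection, so it is an AOC family. We build a last link that sends $tuv$, and no member of $P$, to $\{x\}$. We then build links that send $H_0$ into $P$ and $E$ to $tuv$.

**The last link.** A row that is constant on $\{1,\dots,n\}$ is constant, *some* or *no*. So the operator that is not ∃-like has a row $q_n$ with $q_n(k)\ne q_n(k+1)$ for some $1\le k<n$. Take two objects $o$ and $o'$ with respective successors
$$(k-1)t+u+v+(n-k-1)z\qquad\text{and}\qquad(k-1)t+u+w+(n-k-1)z .$$
On $tuv$ their counts are $k+1$ and $k$, so the image of $tuv$ contains exactly one of them. Call it $x$, and call the other $y$.

On $tv$ the count of $o$ is $k$, so the images of $tv$ and $tuv$ differ at $o$. On every other member of $P$ the two counts are equal. Hence no member of $P$ has image $\{x\}$.

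**The first link.** Suppose that some counting operator of $\Omega$ has a non-constant row $q_n$ that is neither *all* nor *no*. Then one of the following holds:

- (i) $q_n(h)=0$ and $q_n(h+1)=1$ for some $h\le n-2$;
- (ii) $q_n(h)=q_n(h+1)=1$ and $q_n(h+2)=0$ for some $h\le n-2$;
- (iii) $n\ge2$, and $q_n(k)=1$ exactly when $k\in\{0,n\}$.

Indeed, if (i) fails, then $q_n$ is non-increasing on $\{0,\dots,n-1\}$. So $q_n(0)=1$, as the row would otherwise be constant or *all*. If $q_n(1)=1$, the first zero of the row gives (ii). If $q_n(1)=0$, the row vanishes on $\{1,\dots,n-1\}$, and (iii) holds because it is not *no*.

In cases (i) and (ii), let $g(\alpha,\beta)=ht+\alpha+\beta+(n-h-2)z$. In case (iii), let $g(\alpha,\beta)=\alpha+(n-1)\beta$. Give $u,v,w$ the following successors.

| Case | $u$ | $v$ | $w$ |
|---|---|---|---|
| (i) | $g(c_1,z)$ | $g(c_2,z)$ | $g(d_1,d_2)$ |
| (ii) | $g(d_1,t)$ | $g(d_2,t)$ | $g(c_1,c_2)$ |
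| (iii) | $g(c_1,c_2)$ | $g(d_1,d_2)$ | $g(c_1,z)$ |

Choose $i,j$ with $q_n(i)=1$ and $q_n(j)=0$. Give the new point $t$ the successors $it+(n-i)z$, and the new point $z$ the successors $jt+(n-j)z$.

All five points use the same row. So the images of $\emptyset$ and $G_0$ are empty or full, and belong to $P$. The other images are as follows.

| Case | $t$ | $tc_1$ | $tc_2$ | $tc_1c_2d_1$ | $tc_1c_2d_2$ | $E$ |
|---|---|---|---|---|---|---|
| (i) | $t$ | $tu$ | $tv$ | $tuvw$ | $tuvw$ | $tuv$ |
| (ii) | $tuvw$ | $tuvw$ | $tuvw$ | $tv$ | $tu$ | $tuv$ |
| (iii) | $tuvw$ | $tv$ | $tvw$ | $tu$ | $tu$ | $tuv$ |

In each case, $H_0$ is sent into $P$ and $E$ to $tuv$. This gives a witness chain with $m=2$.

**The remaining case.** Suppose now that every non-constant row of every counting operator of $\Omega$ is *all* or *no*. The operator that is not ∀-like then has a row *all* of some index $a$ and a row *no* of some index $b$. The operator that is not ∃-like has a row *all* of some index $n\ge2$.

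Insert a context whose points are those of $G_0$ and a new point $e$. Using the first operator, give each point $\alpha\neq e$ the successors $a\alpha$, and give $e$ the successors $b\,d_1$. Then $f_1(S)=S$ if $d_1\in S$, and $f_1(S)=S\cup\{e\}$ otherwise.

Let $H_1$ be the family of all sets that satisfy the implications
$$c_1\wedge c_2\wedge e\Rightarrow d_2,\qquad d_2\Rightarrow c_2,\qquad z\Rightarrow d_2,\qquad \alpha\Rightarrow t\ \text{ for each }\alpha\ne e .$$
It is bounded, closed under intersection, and contains $f_1(H_0)$.

Using the second operator, give $t,z,u,v,w$ the respective successors
$$nt,\qquad nz,\qquad c_1+(n-1)e,\qquad nc_2,\qquad nd_2 .$$
Then $f_2(f_1(E))=f_2(tc_1c_2e)=tuv$.

Let $S\in H_1$. If $t\notin S$, then $S\subseteq\{e\}$ and $f_2(S)=\emptyset$. Otherwise $t\in f_2(S)$. If moreover $f_2(S)$ contains exactly one of $v$ and $w$, the second implication gives $c_2\in S$ and $d_2\notin S$. The first and third then exclude $u$ and $z$ from $f_2(S)$, so $f_2(S)=tv$. Hence $f_2(H_1)\subseteq P$, and we obtain a witness chain with $m=3$. ∎

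## Appendix B. The contains-percent operator

Let $0<\theta<1$ be rational. The operator is true when $|R\cap E|\ge\theta|E|$, and its strict version also requires $R\cap E\neq\emptyset$. We show that neither version has type $\mathrm{Lat}\to\mathrm{Up}$, and hence that neither has any type.

Take $H_0$ and $E$ from Appendix A, with $N$ such that $\theta N$ is an integer at least 2. Link an object to $\theta N+\lambda_\alpha$ objects of each point $\alpha$. It then satisfies the operator on a nonempty union of points $S$ exactly when $\sum_{\alpha\in S}\lambda_\alpha\ge0$.

For $x$, take $\lambda_t=-2$ and $\lambda_{c_1}=\lambda_{c_2}=1$. For $y$, take $\lambda_t=-1$ and $\lambda_{d_1}=\lambda_{d_2}=1$. All other coefficients are zero. Every member of $f(H_0)$ that contains $x$ also contains $y$, whereas $f(E)=\{x\}$. So $f(E)\notin\mathrm{Up}(f(H_0)\cup\{\emptyset\})$. ∎
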